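# Best Arm Identification in Linear Bandits with Optimal Gap Dependency

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-confidence identification of the best among $N$ arms whose means are linear in an unknown vector of $\mathbb R^d$. Tao, Blanco and Zhou bounded the sample complexity by the gaps of the $d$ best arms, at the price of a factor $\ln N$. We determine the optimal dependence on the gaps. For every gap sequence, the worst-case sample complexity equals, up to absolute constants, the gap-entropy complexity of the $d$ best arms plus the single term $\max_{i\ge d} d\,\Delta_i^{-2}\min\{\ln(ei/d),d\}$. One algorithm attains this rate without knowing the gaps, up to an additive iterated-logarithm term. Its coefficient of $\ln\delta^{-1}$ is moreover of optimal order on every individual instance.

## 1. Introduction

In a pure exploration bandit problem, a learner samples from several alternatives and must name the best one. For independent Gaussian arms, the cost of this task is now known up to constant factors for every sequence of gaps (Aronow et al., 2026; Yao et al., 2026).

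This paper treats the linear version of the problem (Soare et al., 2014), in which every arm has a known feature vector and one pull is informative about many arms. The model suits tasks such as choosing from a large catalogue of items that are described by few attributes. We ask how much each of the $N$ gaps contributes to the cost.

**Problem formulation.** The learner is given a list $\mathcal X$ of $N$ vectors that span $\mathbb R^d$, where $d\ge2$. Repetitions are allowed. Pulling $x$ returns $\mu_x=x^{\mathrm T}\theta$ plus independent $1$-subgaussian noise, whose law may depend on the arm. We assume $|\mu_x|\le1/2$. The model of Tao et al. (2018) takes this form once rewards are divided by $\max\{2L,\kappa\}$, which accounts for their factor $c_0$.

The best arm $x^*$ is unique and has mean $\mu^*$. Let $\Delta(x)=\mu^*-\mu_x$, and let $\Delta_2\le\dots\le\Delta_N$ be the gaps of the arms of ranks $2,\dots,N$. An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and outputs $x^*$ with probability at least $1-\delta$. Its number of pulls is $\tau$.

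For a finite list $u$ of numbers in $(0,1]$, let $H(u)=\sum_{v\in u}v^{-2}$. The *level* of $v$ is the integer $r\geq0$ with $2^{-r-1}<v\le2^{-r}$. If $p_r$ is the share of $H(u)$ that comes from level $r$, put
$$\mathrm{Ent}(u)=\sum_rp_r\ln(1/p_r),\qquad \Psi(u)=H(u)\,(1+\mathrm{Ent}(u)).$$
Without an argument, $H$, $\mathrm{Ent}$ and $\Psi$ refer to $(\Delta_2,\dots,\Delta_d)$. With a set of arms as argument, they refer to the gaps of its suboptimal arms. We write $\mathrm{llog}(v)=\ln\ln(e^e/v)$ and
$$\rho^*=\inf_\lambda\max_{x\ne x^*}\frac{\|x^*-x\|^2_{M(\lambda)^{-1}}}{\Delta(x)^2},\qquad M(\lambda)=\mathrm E_{x\sim\lambda}[xx^{\mathrm T}],$$
where $\lambda$ ranges over the distributions on $\mathcal X$ with $M(\lambda)$ invertible.

**Previous results.** The main theorem of Tao et al. (2018) gives, with probability $1-\delta$, the sample complexity
$$O\Big(\sum_{i=2}^d\Delta_i^{-2}\big(\ln\delta^{-1}+\ln N+\mathrm{llog}(\Delta_i)\big)\Big).\tag{1}$$
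With Gaussian noise, an algorithm that is correct for all $\theta\in\mathbb R^d$ has $\mathrm E\tau\ge\rho^*\ln(1/(2.4\delta))$ (Soare et al., 2014; Fiez et al., 2019). This order is attained as $\delta\to0$ (Karnin, 2016; Degenne et al., 2020; Jedra & Proutiere, 2020). For fixed $\delta$, Fiez et al. (2019) obtained
$$O\Big(\rho^*\ln(e/\Delta_2)\big(\ln\delta^{-1}+\ln N+\mathrm{llog}(\Delta_2)\big)\Big),\tag{2}$$
and Katz-Samuels et al. (2020) replaced $\rho^*\ln N$ by a squared Gaussian width. When a tolerance $\epsilon$ is supplied, Maiti et al. (2026) find an $\epsilon$-best arm with $O(d\epsilon^{-2}\ln(eN/(d\delta)))$ pulls.

**Our contribution and techniques.** Define
$$\ell_i=\min\{\ln(ei/d),\,d\},\qquad W=\max_{d\le i\le N}\frac{d\,\ell_i}{\Delta_i^2}.$$
Theorem 13 gives a $\delta$-correct algorithm with
$$\mathrm E\tau=O\big(\rho^*\ln\delta^{-1}+\Psi+W+\Lambda\big),\tag{3}$$
where
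$$\Lambda=\Delta_2^{-2}\,\mathrm{llog}(\Delta_2)+\mathbf 1\big[\Delta_d<2^{-2^d}\big]\,d\,\Delta_d^{-2}\,\mathrm{llog}(\Delta_d).$$
We have $\rho^*\le24H$, $\mathrm{Ent}\le\ln d$ and $W\le2H\ell_N$, so (3) never exceeds the order of (1). It stays bounded as $N$ grows, and it does not have the factor $\ln(e/\Delta_2)$ of (2). Theorem 14 replaces $H\ln N$ by $W$ in the high-probability form (1) as well.

Theorem 15 is a matching lower bound for every gap sequence. Over the instances whose gaps are within a factor of two of a given sequence, the minimax expected sample complexity is
$$\Theta\big(H\ln\delta^{-1}+\Psi+W\big).\tag{4}$$

For example, take $N=\lceil d\ln d\rceil$, $\delta=0.05$ and $\epsilon=1/d$. Let $\Delta_2=\epsilon/\sqrt d$ and let all other gaps be $\epsilon$. Then (3) is $O(d\epsilon^{-2}\ln\ln d)$. Bounds (1) and (2) are of order at least $d\epsilon^{-2}\ln d$, as is the cost of treating the arms as independent. Gaussian widths carry the same logarithm, since the squared width of every arm set is $\Omega(d\ln d)$ (Maiti et al., 2026).

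The optimality of $\Psi+W$ is in the worst case over arm sets with the given gaps. On a particular arm set, a geometric bound such as (2) may be smaller. Alternating pulls between two algorithms, each run at confidence $\delta/2$, retains both guarantees.

The proofs have three new components.

1. A stopping rule reduces the problem to $5d$ arms. It tolerates $d$ inaccurate estimates instead of taking a union bound over the arms.
2. A verification procedure repeatedly improves its gap estimates and costs $O(\rho^*\ln\delta^{-1}+\Psi+W)$.
3. A random construction shows that adaptive sampling cannot avoid $W$.

### 1.1. Related Work

**Relation to independent arms.** Gap entropy was proposed by Chen & Li (2016) and studied by Chen et al. (2017). The resulting conjecture was proved by Aronow et al. (2026) and Yao et al. (2026). We use their theorems as black boxes, and (4) extends them to linear bandits. We also borrow three devices from Chen & Li (2015) and Chen et al. (2017): testing a set through randomly drawn members, allocating error probability in proportion to cost, and running copies of an algorithm in parallel.

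**Relation to shortlisting and verification.** Yang & Tan (2022) and Maiti et al. (2026) also pass to $O(d)$ candidates, with a budget or a tolerance given in advance. Here the required accuracy must be learned. Counting inaccurate arms by Markov's inequality goes back to Even-Dar et al. (2006). The division into proposing and verifying is due to Karnin (2016).

**Relation to experiment design and coding.** Our basic design is a volumetric spanner (Hazan et al., 2014), built by the exchange argument of Bhaskara et al. (2023). The lower bound uses the idea of soft covering (Wyner, 1975), in a setting where the measurements may depend on the codebook.

## 2. Preliminaries

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $\|y\|_A=\sqrt{y^{\mathrm T}Ay}$ and $\ln^+=\max\{\ln,0\}$.

**Definition 1.** A random variable $X$ is *$\sigma$-subgaussian* if $\mathrm Ee^{tX}\le e^{\sigma^2t^2/2}$ for all real $t$.

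Such a variable satisfies $\Pr[X\ge u]\le e^{-u^2/(2\sigma^2)}$ for $u\geq0$. The squared parameters of independent summands add.

**Proposition 2** (Median elimination; Even-Dar et al., 2006; see also Chen et al., 2017). *For a set $S$ of $1$-subgaussian arms and $\eta\le1/2$, there is a procedure $\mathrm{MEDIAN}(S,\epsilon,\eta)$ that uses $O(|S|\lceil\epsilon^{-2}\ln\eta^{-1}\rceil)$ pulls. With probability at least $1-\eta$, it returns an arm whose mean is within $\epsilon$ of the largest mean in $S$.*

**Proposition 3.** *Consider independent $1$-subgaussian arms with means in $[0,1]$, a unique best arm, and gap list $u$. Let $\delta<0.1$.*

*(a) (Aronow et al., 2026, Theorem 1.2.) One $\delta$-correct algorithm, which does not know $u$, has*
$$\mathrm E\tau=O\big(H(u)\ln\delta^{-1}+\Psi(u)+u_{\min}^{-2}\,\mathrm{llog}(u_{\min})\big).$$

*(b) (Aronow et al., 2026, Theorem 1.1; Yao et al., 2026.) Suppose an algorithm is $\delta$-correct on all such instances with unit-variance Gaussian rewards. On each of them, its expected number of pulls, averaged over relabelings of the arms, is $\Omega(H(u)\ln\delta^{-1}+\Psi(u))$.*

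*(c) (Karnin et al., 2013; Jamieson et al., 2014.) There is an algorithm that, with probability at least $1-\delta$, outputs the best arm within $O(\sum_{v\in u}v^{-2}(\ln\delta^{-1}+\mathrm{llog}(v)))$ pulls.*

**Proposition 4** (Batson et al., 2012). *Let $B=\sum_iv_iv_i^{\mathrm T}$ with $v_i\in\mathbb R^n$. There are weights $s_i\ge0$, at most $4n$ of them nonzero, with $B\preceq\sum_is_iv_iv_i^{\mathrm T}\preceq9B$.*

**Proposition 5.** *(a) (Kaufmann et al., 2016, Lemma 1.) Let $\mu,\mu'$ be unit-variance Gaussian instances with different best arms. If a $0.1$-correct algorithm pulls $x$ a total of $n_x$ times, then $\sum_x\mathrm E_\mu[n_x](\mu_x-\mu'_x)^2/2\ge1$.*

*In (b) and (c), $g,g_1,\dots,g_m$ are independent standard Gaussian vectors in $\mathbb R^n$, and $\xi_1,\dots,\xi_m$ are independent uniform signs.*

*(b) (Symmetrization and contraction; Ledoux & Talagrand, 1991.) For a bounded $A$-Lipschitz function $\phi$ and a separable class of integrable functions $F$,*
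$$\mathrm E\sup_F\Big(\mathrm E\phi(F(g))-\frac1m\sum_j\phi(F(g_j))\Big)\le\frac{2A}m\,\mathrm E\sup_F\sum_j\xi_jF(g_j).$$

*(c) (Vershynin, 2018, Theorem 4.7.1, with symmetrization.) If $m\ge n$, then $\mathrm E\|\sum_j\xi_jg_jg_j^{\mathrm T}\|_{\mathrm{op}}\le C\sqrt{mn}$.*

We also need a stability property of $\Psi$.

**Lemma 6.** *Let $u$ be a list of gaps.*

*(a) There are $q_0,q_1,\ldots>0$ with sum at most $1$ such that the function*
$$f(v)=\sum_{r\ge0}4^r\min\{1,(2^rv)^{-3}\}\ln(e/q_r)$$
*satisfies $\sum_{v\in u}f(v)\le C\Psi(u)$.*

*(b) Suppose every entry of a list $u'$ is assigned to an entry of $u$ at most twice as large, and no entry of $u$ is used more than $J$ times. Then $\Psi(u')\le4\sum_{v\in u'}f(v)\le CJ\,\Psi(u)$.*

*(c) Every set $S$ with at most $6d$ suboptimal arms has $\Psi(S)\le C\Psi$.*

*Proof.* Take $q_r=\frac13\sum_{r'}2^{-|r-r'|}p_{r'}$. If $v\in u$ has level $r'$, then
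$$4^r\min\{1,(2^rv)^{-3}\}\le2^{1-|r-r'|}v^{-2},\qquad \ln(e/q_r)\le\ln(3e/p_{r'})+|r-r'|.$$
Hence $f(v)\le Cv^{-2}\ln(e/p_{r'})$, and summing gives (a).

For (b), let $r(v)$ be the level of $v$. Gibbs' inequality gives $\Psi(u')\le\sum_{v\in u'}v^{-2}\ln(e/q_{r(v)})\le4\sum_{v\in u'}f(v)$. Now use that $f$ is nonincreasing and $f(v/2)\le8f(v)$.

For (c), sort the positive gaps of $S$ and assign them cyclically to $\Delta_2,\dots,\Delta_d$. Each is at least its assigned entry, and $J\le12$. □

## 3. Main Lemmas on the Estimator

### 3.1. The Estimator

For a spanning multiset $Z$ of arms, let $V(Z)=\sum_{z\in Z}zz^{\mathrm T}$. The procedure $\mathrm{EST}(Z)$ pulls each member of $Z$ once and returns the least squares estimate $\hat\theta$. Every call uses fresh pulls. For fixed $y$, the error $y^{\mathrm T}(\hat\theta-\theta)$ is $\|y\|_{V(Z)^{-1}}$-subgaussian.

**Lemma 7.** *There is a multiset $Z_0$ of $2d$ arms with $\|x\|_{V(Z_0)^{-1}}\le1$ for all $x\in\mathcal X$.*

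*Proof.* Choose $Z_0$ to maximize the determinant of $V=V(Z_0)$. Replacing $z\in Z_0$ by $x$ multiplies the determinant by
$$(1-\|z\|^2_{V^{-1}})(1+\|x\|^2_{V^{-1}})+(x^{\mathrm T}V^{-1}z)^2\le1.$$
Sum over $z$ and use $\sum_z\|z\|_{V^{-1}}^2=d$. This gives $d(1+\|x\|^2_{V^{-1}})\le2d$. □

Write $mZ_0$ for $m$ copies of $Z_0$. If $Z\supseteq mZ_0$, we say that the estimate has *accuracy* $\sigma=m^{-1/2}$. Each error $e_x=x^{\mathrm T}(\hat\theta-\theta)$ is then $\sigma$-subgaussian, and
$$\Pr\big[\max_x|e_x|\ge u\sigma\big]\le5^de^{-u^2/8}.\tag{5}$$
Indeed, $|e_x|\le\sigma\|V(Z)^{1/2}(\hat\theta-\theta)\|_2$. By a $\frac12$-net of the sphere, this norm is at most twice the maximum of $5^d$ variables that are $1$-subgaussian.

### 3.2. The Key Lemma

An arm $x$ is *misjudged* if $|(x^*-x)^{\mathrm T}(\hat\theta-\theta)|>\Delta(x)/2$.

**Lemma 8.** *Let $n\ge d$ and $h\ge0$. Suppose the accuracy $\sigma$ satisfies $\Delta_i\ge50\sigma\sqrt{\ell_i+h}$ for all $n\le i\le N$. Then, with probability at least $1-e^{-h}/100$, at most $d$ arms of rank at least $n$ are misjudged.*

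*Proof.* The difference $e_{x^*}-e_x$ is $2\sigma$-subgaussian. The arm of rank $i\ge n$ is therefore misjudged with probability at most $2e^{-\Delta_i^2/(32\sigma^2)}\le2e^{-78(\ell_i+h)}$. For $p\ge2$,
$$\sum_{i\ge d}\Big(\frac d{ei}\Big)^p\le2de^{-p}.\tag{6}$$
By Markov's inequality, more than $d$ of the arms with $\ell_i=\ln(ei/d)$ are misjudged with probability at most $4e^{-78-h}$.

If an arm with $\ell_i=d$ is misjudged, then $\max_x|e_x|\ge12.5\,\sigma\sqrt{d+h}$. By (5), this has probability at most $5^de^{-19(d+h)}$. □

Unless stated otherwise we take $h=0$. The hypothesis then holds with $n=d$ whenever $\sigma^{-2}\ge2500\,W/d$. In that case the conclusion implies that $x^*$ is among the $2d$ arms with the largest estimates.

### 3.3. Designs That Attain $\rho^*$

**Lemma 9.** *We have $d-1\le(d-1)\Delta_N^{-2}\le\rho^*\le24H$. For every $t\ge1$, some spanning multiset $Z$ of $O(t\rho^*)$ arms satisfies $\|x^*-x\|^2_{V(Z)^{-1}}\le\Delta(x)^2/t$ for all $x$.*

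*Proof.* Let $\lambda$ have mean $\bar x$ and put $M=M(\lambda)$. Since $\bar x\bar x^{\mathrm T}\preceq M$,
$$\mathrm E_{x\sim\lambda}\|x-x^*\|^2_{M^{-1}}\ge\mathrm E_{x\sim\lambda}\|x-\bar x\|^2_{M^{-1}}=d-\|\bar x\|_{M^{-1}}^2\ge d-1.$$
This gives the lower bound.

For the upper bound, put mass $\Delta_i^{-2}$ on both $x^*$ and the arm of rank $i$, for each $2\le i\le d$. Put mass $\Delta_d^{-2}$ on each member of $Z_0$. The total mass is at most $6H$, and the resulting matrix $V$ has $\|x^*-x\|_{V^{-1}}\le2\Delta(x)$ for all $x$. Normalizing gives $\rho^*\le24H$.

Finally, take $\lambda$ with value at most $2\rho^*$ and apply Proposition 4 to the vectors $\sqrt{\lambda_x}\,(x,1)$. This yields at most $4(d+1)$ nonzero weights $s_x$ with $\sum s_xxx^{\mathrm T}\succeq M(\lambda)$. The last coordinate shows that $\sum s_x\le9$. Take $\lceil2t\rho^*s_x\rceil$ copies of each $x$. □

## 4. Algorithms

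We first find a candidate at constant confidence and then verify it. The number of pulls spent on finding the candidate tells the verifier which budget to start from.

### 4.1. Shortlisting Algorithm

Lemma 8 produces a short list once the accuracy is right, but $W$ is unknown. A union bound over all accuracies would always add $d\Delta_d^{-2}\mathrm{llog}(\Delta_d)$ to the cost. Algorithm 1 uses two tests instead. Test (A) is unlikely to pass while many arms are nearly tied with $x^*$. Test (B) is unlikely to pass during a long run of rounds in which the number of such arms hardly changes. Below, $K$ is a large absolute integer.

> **Algorithm 1** SHORTLIST
>
> If $N\le5d$, output $\mathcal X$. Otherwise, for $k=1,2,\dots$:
>
> 1. Set $s=2^{-k}$. Set $\ell_{i,k}=\ell_i$ if $k\le e^d$, and $\ell_{i,k}=\ln k$ otherwise.
> 2. Run $\mathrm{EST}(4^kZ_0)$. Let $S_k$ be the $2d$ arms with the largest estimates.
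> 3. Let $a=\mathrm{MEDIAN}(S_k,s,0.01)$.
> 4. Let $\nu$ be the average of $Kd4^k$ pulls of $a$. Let $\nu'$ be the average of $Kd4^k$ pulls of independent uniformly random members of $S_k$.
> 5. Run $\mathrm{EST}(4^kZ_0)$ again. Leave the loop if both of the following hold.
>    - **(A)** For every $4d\le i\le N$, fewer than $i/2$ arms have a new estimate of at least $\nu-Ks\sqrt{\ell_{i,k}}$.
>    - **(B)** $\nu-\nu'>4s$.
>
> **Output:** the $5d$ arms with the largest estimates in a final call $\mathrm{EST}(4^{k+6}Z_0)$.

**Lemma 10.** *With probability at least $0.92$, SHORTLIST stops after $T_1=O(W+\Lambda)$ pulls and outputs a set $S$ with $x^*\in S$ and $H\le2H(S)+16T_1$.*

The proof is in Appendix A.

### 4.2. Proposing a Candidate

The procedure $\mathrm{PROPOSE}(S)$ runs the algorithm of Proposition 3(a) on $S$ at confidence $0.001$. Each reward $y$ is passed to that algorithm as $\frac12+\frac14(y+\zeta)$, where $\zeta$ is a fresh standard Gaussian. The added noise prevents it from stopping too early.

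**Lemma 11.** *Let $x^*\in S$ and $2\le|S|\le5d$. With probability at least $0.97$, $\mathrm{PROPOSE}(S)$ outputs $x^*$ after $T_2$ pulls, where $cH(S)\le T_2\le C(\Psi+\Lambda)$.*

The proof is in Appendix B.

### 4.3. Verification Algorithm

A design of size $O(\rho^*\ln\delta^{-1})$ requires estimates of the gaps. Estimating them all to confidence $\delta$ by direct pulls would cost $H\ln\delta^{-1}$. Algorithm 2 doubles the confidence exponent from one pass to the next. Each pass builds its design from the previous estimates, and uses direct pulls only for the arms on which this design fails.

Fix a candidate $a$. A *probe* of $x$ at scale $v$ with exponent $b$ is an estimate $G$ of $\mu_a-\mu_x$ whose error is $v/\sqrt{8b}$-subgaussian given the past. The probe *succeeds* if $G\ge v$, and in that case we set $g_x\leftarrow G$.

> **Algorithm 2** $\mathrm{VERIFY}(a,T,h)$, for $T\ge d$ and $h\ge1$
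>
> **Stage I.** Let $m=\lceil T/d\rceil$.
>
> 1. Run $\mathrm{EST}(mZ_0)$ and set $g_x=(a-x)^{\mathrm T}\hat\theta$.
> 2. Form $Z$ by adding at most $T$ arms to $mZ_0$, so as to maximize the number of *covered* arms. An arm $x$ is covered if $g_x>0$ and $\|a-x\|^2_{V(Z)^{-1}}\le g_x^2/(32h)$.
> 3. Run $\mathrm{EST}(Z)$. Let $S=\{x\ne a:(a-x)^{\mathrm T}\hat\theta\le\sqrt{2h}\,\|a-x\|_{V(Z)^{-1}}\}$. Reject if $|S|>6d$.
>
> **Stage II.** Reject as soon as a step would take the pulls of this stage above $T$. For $b=1,2,4,\dots,2^{\lceil\log_2h\rceil}$, make the following pass.
>
> 4. If $b=1$, let $U_0=S$. Otherwise take a smallest $Z\supseteq Z_0$ with $\|a-x\|^2_{V(Z)^{-1}}\le g_x^2/(128b)$ for all $x\in S$. Run $\mathrm{EST}(Z)$, which probes each $x\in S$ at scale $g_x/4$ with exponent $b$. Let $U_0$ be the arms whose probe fails.
> 5. For $r=0,1,\dots$ while $U_r\neq\emptyset$, set $w_r=4^r|U_r|$ and $b_r=b+\ln^+(T/w_r)$. Probe each $x\in U_r$ at scale $2^{-r}$ with exponent $b_r$, by pulling $a$ and $x$ each $\lceil16\cdot4^rb_r\rceil$ times. Let $U_{r+1}$ be the arms whose probe fails.
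>
> **Output:** accept if all passes are completed.

**Lemma 12.** *$\mathrm{VERIFY}(a,T,h)$ makes at most $10T$ pulls. For an absolute constant $C_0$, it has the following properties.*

*(i) If $a\ne x^*$, it accepts with probability at most $3e^{-h}$.*

*(ii) If $a=x^*$ and $T\ge C_0(\rho^*h+\Psi+W)$, it accepts with probability at least $0.9$.*

The proof is in Appendix C.

### 4.4. Fully Gap-dependent Algorithm

> **Algorithm 3** $\mathrm{ATTEMPT}(\delta)$
>
> 1. Let $S=\mathrm{SHORTLIST}$ and $a=\mathrm{PROPOSE}(S)$.
> 2. Let $B$ be $d$ plus the number of pulls made in step 1.
> 3. For $j=1,2,\dots$, output $a$ if $\mathrm{VERIFY}(a,2^jB,\ln(6j^2/\delta))$ accepts.

The full algorithm interleaves independent copies $\mathrm{ATTEMPT}(\delta/2^n)$ for $n=1,2,\dots$. Copy $n$ pulls at the times that are odd multiples of $2^{n-1}$. The first output is returned.

**Theorem 13.** *For every $\delta\in(0,1)$, the full algorithm is $\delta$-correct and satisfies*
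$$\mathrm E\tau=O\big(\rho^*\ln\delta^{-1}+\Psi+W+\Lambda\big).$$

*Proof.* By Lemma 12(i), $\mathrm{ATTEMPT}(\delta)$ outputs a wrong arm with probability at most $\sum_j\delta/(2j^2)<\delta$. Summing over the copies shows that the full algorithm errs with probability at most $\delta$.

Let $Q=\rho^*\ln\delta^{-1}+\Psi+W+\Lambda$. On the events of Lemmas 10 and 11, we have $a=x^*$ and $cH\le B\le CQ$. Lemma 9 then gives $\rho^*\le CB$. Hence $C_0\rho^*\ln(6j^2)\le2^{j-1}B$ for all $j$ above an absolute constant. The hypothesis of Lemma 12(ii) therefore holds for some $j$ with $2^jB=O(Q)$. So $\mathrm{ATTEMPT}(\delta)$ stops within $O(Q)$ pulls with probability at least $0.92\cdot0.97\cdot0.9>3/4$.

It follows that copy $n$, independently of the others, stops by time $C2^n(Q+n\rho^*)$ with probability at least $3/4$. Thus
$$\mathrm E\tau\le\sum_{n\ge1}4^{1-n}\,C2^n(Q+n\rho^*)=O(Q).\qquad\square$$

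A simpler variant improves (1) in its original high-probability form.

**Theorem 14.** *There is an algorithm that, with probability at least $1-\delta$, outputs $x^*$ within*
$$O\Big(\sum_{i=2}^d\Delta_i^{-2}\big(\ln\delta^{-1}+\mathrm{llog}(\Delta_i)\big)+W\Big)$$
*pulls.*

The proof is in Appendix D.

## 5. Lower Bounds

Fix $N\ge d\ge3$, $\delta<0.1$, and any sequence $0<\Delta_2\le\dots\le\Delta_N\le1/4$. In this section $H$, $\Psi$ and $W$ are computed from this sequence. Let $\mathcal I$ be the class of $N$-armed instances in $\mathbb R^d$ with standard Gaussian noise whose gap of rank $i$ lies in $[\Delta_i/2,2\Delta_i]$ for every $i$.

**Theorem 15.** *Every $\delta$-correct algorithm has $\mathrm E\tau=\Omega(H\ln\delta^{-1}+\Psi+W)$ on some instance in $\mathcal I$.*

*Proof.* Let $n$ attain the maximum that defines $W$, and let $K_0$ be a large absolute constant. We use two claims, which are proved below.

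**Claim 16.** *Some instance in $\mathcal I$ has $\mathrm E\tau\ge c(H\ln\delta^{-1}+\Psi)$.*

**Claim 17.** *If $\ell_n>K_0$, some instance in $\mathcal I$ has $\mathrm E\tau\ge cW$.*

If $\ell_n\le K_0$, then $W\le2K_0H$ and Claim 16 suffices. Otherwise take the harder of the two instances. □

*Proof of Claim 16.* Let $\bar e$ be the average of the basis vectors $e_1,\dots,e_{d-1}$. The arms are $e_1,\dots,e_{d-1}$, together with the extra arms $(1-s_i)\bar e+s_ie_d$ for $d\le i\le N$.

Consider $\theta=(\mu,-\frac12)$, where $\mu\in[-\frac12,\frac12]^{d-1}$ has a unique maximum. All means lie in $[-\frac12,\frac12]$, and an extra arm is never best. Call $\mu$ a *target* if it is a permutation of $(0,-\Delta_2,\dots,-\Delta_{d-1})$. All targets have the same average $\bar\mu>-\Delta_{d-1}$. We can thus choose $s_i\in(0,1)$ so that the $i$-th extra arm has gap $\Delta_i$ under every target. The targets then belong to $\mathcal I$.

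The algorithm can be simulated, for any $\mu$, with $d-1$ independent arms. Pull each of them once and let $\bar Y$ be the average reward. Draw standard Gaussians $\zeta_1,\dots,\zeta_{d-1}$, with average $\bar\zeta$. The variables $Y_j=\bar Y+\zeta_j-\bar\zeta$ are independent with law $\mathcal N(\bar\mu,1)$. Each of them answers one pull of an extra arm, through $(1-s_i)Y_j-s_i/2+\mathcal N(0,1-(1-s_i)^2)$. Generating these blocks as needed takes at most $\tau+d$ pulls in total.

Shift the means by $\frac12$ and apply Proposition 3(b) to $u=(\Delta_2,\dots,\Delta_{d-1})$. We have $H\le2H(u)$, and $\Psi\le C\Psi(u)$ by Lemma 6(b). Hence some target has $\mathrm E\tau+d\ge c(H\ln\delta^{-1}+\Psi)$.

It remains to absorb the term $d$. Raise one suboptimal coordinate $\mu_j$ of this target to $\frac12$. The mean of $e_j$ changes by at most $1$, and that of each extra arm by at most $1/(d-1)$. Proposition 5(a) gives $\mathrm En_{e_j}+\mathrm E\tau/(d-1)^2\ge2$. Summing over the $d-2$ choices of $j$ yields $\mathrm E\tau\ge d-2\ge d/3$. □

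*Proof of Claim 17.* We hide the best arm in a Gaussian codebook and show that the algorithm cannot tell which half of the codebook contains it.

**The instances.** Put $\epsilon=\Delta_n$ and $p=d-1$. For $n/2\le i\le n$, we have $\ell_i\ge\ell_n-\ln2\ge0.81\,\ell_n$. Maximality of $n$ then gives $\Delta_i\in[0.9\epsilon,\epsilon]$.

Let $m=\lfloor\min\{n/4,e^{c_1p}\}\rfloor$ for a small absolute constant $c_1$. Since $K_0<\ell_n\le d$ and $K_0$ is large, $\ln(m/p)\ge c\,\ell_n$. In particular, $m/p$ exceeds any prescribed constant once $K_0$ is large enough.

Draw independent standard Gaussian vectors $g_1,\dots,g_{2m}\in\mathbb R^p$. They span $\mathbb R^p$ almost surely. Each of the conditions
$$\|g_j\|^2\ge p/2,\qquad|g_i^{\mathrm T}g_j|\le p/8\quad(i\ne j)\tag{7}$$
fails with probability at most $2e^{-cp}$. For small $c_1$, they all hold with probability at least $0.9$.

The arms are $x_j=(g_j/\|g_j\|^2,\frac12-\epsilon)$ for $j\le2m$, together with one arm $(0,\frac12-\Delta_i)$ for each $i\in\{2,\dots,N\}\setminus\{n-2m+2,\dots,n\}$. These $N$ arms span $\mathbb R^d$.

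Let $\theta(g)=(\epsilon g,1)$. Under (7) and $\theta(g_j)$, the arm $x_j$ is best with mean $\frac12$, and the other arms $x_i$ have gaps in $[\frac34\epsilon,\frac54\epsilon]$. The remaining arms have gaps exactly $\Delta_i$. So all $2m$ instances lie in $\mathcal I$.

**Likelihoods.** After a known offset is subtracted, a pull under $\theta(g)$ returns $Y=v^{\mathrm T}g+\mathcal N(0,1)$, where $\|v\|^2\le2\epsilon^2/p$. Set
$$t=\frac{\ln(m/p)}{20800}\ge1,\qquad T=\Big\lfloor\frac{tp}{2\epsilon^2}\Big\rfloor.$$
Let $P_g$ be the law of the algorithm's random seed and first $T$ pulls, with $v=0$ after it stops. Put $U=\sum v_lv_l^{\mathrm T}$ and $y=\sum Y_lv_l$, so that $\operatorname{tr}U\le t$. Then
$$\frac{dP_g}{dP_0}=R(g):=\exp\big(y^{\mathrm T}g-\tfrac12g^{\mathrm T}Ug\big).$$
With the arm set held fixed, let $\bar P$ be the mixture of $P_g$ over a fresh standard Gaussian $g$. Its density with respect to $P_0$ is
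$$\bar R=\det(I+U)^{-1/2}\exp\big(\tfrac12y^{\mathrm T}(I+U)^{-1}y\big).$$
Under $\bar P$, the posterior of $g$ is $\mathcal N(\bar g,(I+U)^{-1})$ with $\bar g=(I+U)^{-1}y$. Therefore $\mathrm E_{\bar P}\|\bar g\|^2=p-\mathrm E_{\bar P}\operatorname{tr}(I+U)^{-1}\le t$. The deterministic set
$$\mathcal D=\{(y,U):U\succeq0,\ \operatorname{tr}U\le t,\ \|(I+U)^{-1}y\|^2\le100t\}$$
thus has $\bar P$-probability at least $0.99$. On $\mathcal D$ we have $\|y\|\le20t^{3/2}$ and $|\ln\bar R|\le100t^2$.

Fix $(y,U)\in\mathcal D$. The posterior mean of $\ln(R(g)/\bar R)$ is the divergence of the posterior from the prior. It is at most $\frac12(\|\bar g\|^2+\ln\det(I+U))\le51t$. The negative part of $\ln(R(g)/\bar R)$ has posterior mean at most $1/e$. With $A=e^{5200t}=(m/p)^{1/4}$, Markov's inequality gives
$$\mathrm E_{g\sim\mathcal N(0,I)}\min\{R(g)/\bar R,A\}\ \ge\ \Pr\nolimits_{\text{posterior}}[R(g)/\bar R\le A]\ \ge\ 0.99.\tag{8}$$

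**A uniform bound over $\mathcal D$.** Let $J$ be either half of $\{1,\dots,2m\}$, and define
$$\omega_J=\sup_{(y,U)\in\mathcal D}\Big(\mathrm E_g\min\{R(g)/\bar R,A\}-\frac1m\sum_{j\in J}\min\{R(g_j)/\bar R,A\}\Big).$$
This is nonnegative because $(0,0)\in\mathcal D$. The function $z\mapsto\min\{e^z,A\}$ is $A$-Lipschitz. Proposition 5(b) and (c) give
$$\mathrm E\,\omega_J\le\frac{2A}m\,\mathrm E\Big[20t^{3/2}\Big\|\sum_{j\in J}\xi_jg_j\Big\|+\frac t2\Big\|\sum_{j\in J}\xi_jg_jg_j^{\mathrm T}\Big\|_{\mathrm{op}}+100t^2\Big|\sum_{j\in J}\xi_j\Big|\Big]\le Ct^2\Big(\frac pm\Big)^{1/4}.$$
This is at most $0.001$ when $K_0$ is large. We may therefore fix a codebook that satisfies (7) and has $\omega_J\le0.01$ for both halves.

**The testing argument.** By (8), $\frac1m\sum_{j\in J}R(g_j)\ge0.98\,\bar R$ throughout $\mathcal D$. Every event $E$ consequently satisfies
$$\frac1m\sum_{j\in J}P_{g_j}(E)\ge0.98\,(\bar P(E)-0.01).$$
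Let $E_J$ be the event that no arm $x_j$ with $j\in J$ is output within $T$ pulls. One of the two halves has $\bar P(E_J)\ge1/2$. For some $j$ in that half, $P_{g_j}(E_J)\ge0.48$. The error probability is below $0.1$, so $\Pr[\tau>T]\ge0.38$ under $\theta(g_j)$. Hence $\mathrm E\tau\ge0.19\,tp/\epsilon^2\ge cW$. □

When the algorithm may depend on the sequence, the term $\Lambda$ disappears and the bounds meet.

**Corollary 18.** *The infimum over $\delta$-correct algorithms of $\sup_{\mathcal I}\mathrm E\tau$ is $\Theta(H\ln\delta^{-1}+\Psi+W)$.*

The proof is in Appendix E.

## 6. Conclusion

As a function of its gaps, a linear bandit is as hard as an ordinary bandit on its $d$ best arms, plus the cost $W$ of reducing to $O(d)$ candidates. This rate is compatible with the instance-optimal coefficient $\rho^*$ of $\ln\delta^{-1}$.

Two questions remain. The first summand of $\Lambda$ is unavoidable for an algorithm that does not know the gaps, even with two arms (Farrell, 1964). We do not know whether the second summand is needed; it appears only when $\Delta_d$ is doubly exponentially small in $d$. Also, our results concern sample complexity only. The constants are large and some designs are defined by exhaustive search, so a practical version is left open.

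## References

Aronow, P. M., Kallus, N., and Lopatto, P. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529, 2026.

Batson, J., Spielman, D. A., and Srivastava, N. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 2012.

Bhaskara, A., Mahabadi, S., and Vakilian, A. Tight bounds for volumetric spanners and applications. arXiv:2310.00175, 2023.

Chen, L. and Li, J. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

Chen, L. and Li, J. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. In *COLT*, 2016.

Chen, L., Li, J., and Qiao, M. Towards instance optimal bounds for best arm identification. In *COLT*, 2017.

Degenne, R., Ménard, P., Shang, X., and Valko, M. Gamification of pure exploration for linear bandits. In *ICML*, 2020.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

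Farrell, R. H. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 1964.

Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. Sequential experimental design for transductive linear bandits. In *NeurIPS*, 2019.

Hazan, E., Karnin, Z., and Meka, R. Volumetric spanners: An efficient exploration basis for learning. In *COLT*, 2014.

Jamieson, K., Malloy, M., Nowak, R., and Bubeck, S. lil' UCB: An optimal exploration algorithm for multi-armed bandits. In *COLT*, 2014.

Jedra, Y. and Proutiere, A. Optimal best-arm identification in linear bandits. In *NeurIPS*, 2020.

Karnin, Z. Verification based solution for structured MAB problems. In *NIPS*, 2016.

Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. In *ICML*, 2013.

Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. In *NeurIPS*, 2020.

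Kaufmann, E., Cappé, O., and Garivier, A. On the complexity of best arm identification in multi-armed bandit models. *JMLR*, 2016.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Maiti, A., Xu, Y., and Jamieson, K. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.

Soare, M., Lazaric, A., and Munos, R. Best-arm identification in linear bandits. In *NIPS*, 2014.

Tao, C., Blanco, S. A., and Zhou, Y. Best arm identification in linear bandits with linear dimension dependency. In *ICML*, 2018.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Wyner, A. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 1975.

Yang, J. and Tan, V. Y. F. Minimax optimal fixed-budget best arm identification in linear bandits. In *NeurIPS*, 2022.

Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

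## Appendix A. Proof of Lemma 10

The case $N\le5d$ is immediate, so assume $N>5d$. The rounds use fresh pulls and do not depend on one another. We may therefore regard all of them as being run.

**The loop does not stop too early.** Call a rank $i\ge4d$ *unresolved* in round $k$ if $\Delta_i<2^{-k}\sqrt{\ell_i}$. When such a rank exists, let $i_k$ be the largest one. The numbers $i_k$ are deterministic and nonincreasing, and they exist for finitely many $k$. The following two claims are proved at the end of this appendix.

**Claim 19.** *Let $i$ be unresolved in round $k$, and condition on steps 2–4. If $\nu\le\mu^*+s\sqrt{\ell_{i,k}}$, then (A) holds with probability at most $\eta e^{-2\ell_{i,k}}$, where $\eta=2e^{2-(K-2)^2/2}$.*

**Claim 20.** *Let $D_k$ be the event that the average gap in $S_k$ exceeds $2^{1-k}$. For every $j\ge2$,*
$$\sum_{k:\ 2^jd\le i_k<2^{j+1}d}\Pr[D_k]\le C2^j,$$
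*where $C$ does not depend on $K$.*

A pull of a random member of $S_k$ is $\sqrt{5/4}$-subgaussian about its mean. So $\nu$ and $\nu'$ are both within $s$ of their means except with probability $4e^{-2Kd/5}$. When they are, $\nu\le\mu^*+s$, and (B) implies $D_k$.

A round $k\le e^d$ with an unresolved rank therefore stops with probability at most
$$4e^{-2Kd/5}+\eta\big(e^{-2d}+(d/i_k)^2\big)\Pr[D_k].$$
For $k>e^d$, we have $\Pr[\nu>\mu^*+s\sqrt{\ln k}]\le k^{-Kd/2}$. Such a round with an unresolved rank stops with probability at most $k^{-Kd/2}+\eta k^{-2}$.

By Claim 20, the sum of all these probabilities is at most
$$4e^{d-2Kd/5}+\sum_{k>e^d}k^{-Kd/2}+\eta\Big(3+C\sum_{j\ge2}4^{-j}2^j\Big).$$
This is below $0.01$ for a large absolute $K$.

**The loop stops in time.** Let $C_1$ be large in terms of $K$. Let $k^\circ$ be the first $k$ such that $4^k\ge C_1W/d$ and, if $k>e^d$, also $4^k\ge C_1\Delta_d^{-2}\ln k$. Consider round $k=k^\circ$. For $i\ge4d$ and $j=\lceil i/4\rceil$, we have $\ell_i\le3\ell_j$. Hence
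$$\Delta_j^2\ge(C_1/3)\,s^2\,\ell_{i,k}.\tag{9}$$
With probability at least $0.95$, all of the following hold.

- The conclusion of Lemma 8 with $n=d$ holds for both estimates.
- MEDIAN succeeds.
- Both $\nu$ and $\nu'$ are within $s$ of their means.
- The second estimate of $x^*$ is at most $\mu^*+4s$.

In that case $x^*\in S_k$ and $\nu\ge\mu^*-2s$. At least half of $S_k$ has rank at least $d$, so $\nu-\nu'\ge\Delta_d/2-3s>4s$. This is (B).

An arm of rank at least $j$ that is not misjudged has second estimate at most $\nu+6s-\Delta_j/2$. By (9), this is below $\nu-Ks\sqrt{\ell_{i,k}}$. Thus fewer than $i/4+d\le i/2$ arms reach the threshold. This is (A).

Stopping by round $k^\circ$ costs $O(d4^{k^\circ})$ pulls, including the final call. By minimality, this is $O(W)$ if $k^\circ\le e^d$, and $O(W+d\Delta_d^{-2}\ln k^\circ)$ in general. Since $W/d\le d\Delta_d^{-2}$, we have $k^\circ=O(\ln(d/\Delta_d))$.

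If $\Delta_d<2^{-2^d}$, then $\ln k^\circ=O(\mathrm{llog}(\Delta_d))$, and the cost is $O(W+\Lambda)$. Otherwise the first condition on $k$ is met by some $k\le2^d+\log_4(4C_1d)$. So either $k^\circ\le e^d$, or both $d$ and $k^\circ$ are bounded by absolute constants. In both cases the cost is $O(W)$.

**The output.** Suppose the loop stops in a round with no unresolved rank. The final estimate has accuracy $s/64$, so Lemma 8 applies with $n=4d$. With probability at least $0.99$, fewer than $5d$ arms satisfy $(x^*-x)^{\mathrm T}\hat\theta<s/2$. All of these arms, including $x^*$, are then in $S$.

An arm with gap at most $s/4$ violates this inequality with probability at most $e^{-32}$. Consider the arms of ranks $2,\dots,d$ with such gaps, weighted by $\Delta_i^{-2}$. By Markov's inequality, with probability at least $0.99$ the violators carry at most half of their total weight. The other arms of ranks $2,\dots,d$ contribute at most $16d/s^2\le16T_1$ to $H$. Hence $H\le2H(S)+16T_1$.

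The failure probabilities add up to at most $0.08$. □

*Proof of Claim 19.* The best $i$ arms have means above $\mu^*-s\sqrt{\ell_{i,k}}$. If (A) holds, more than half of them are underestimated by at least $(K-2)s\sqrt{\ell_{i,k}}$. By Markov's inequality, this has probability at most $2e^{-(K-2)^2\ell_{i,k}/2}$. Since $\ell_{i,k}\ge1$, that is at most $\eta e^{-2\ell_{i,k}}$. □

*Proof of Claim 20.* The rounds in the sum form an interval $[k_1,k_2]$. We bound the probability by $1$ in its first four and last $j$ rounds. Let $k$ be any other round of the interval, and put $n_0=2^jd$, $s=2^{-k}$ and $t=2^{k-k_1}\ge16$. Two facts hold.

- The best $n_0$ arms have gaps at most $2^{-k_2}\sqrt{j+2}\le s/2$, because $i_{k_2}$ is unresolved in round $k_2$.
- Every rank $i\ge2n_0$ has $\Delta_i\ge ts\sqrt{\ell_i}$, because it is not unresolved in round $k_1$.

Write $z_x=\Delta(x)/s$. The event $D_k$ implies $\sum_{x\in S_k:\,z_x>1}z_x>2d$.

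Suppose $z_x>1$. If $x\in S_k$, then its estimate is at least that of $n_0-2d\ge n_0/2$ of the best $n_0$ arms. Each such comparison has probability at most $e^{-z_x^2/32}$. By Markov's inequality,
$$z_x\Pr[x\in S_k]\le2z_xe^{-z_x^2/32}\le Ce^{-z_x^2/64}.\tag{10}$$
We treat three classes of arms with $z_x>1$.

1. *Rank below $2n_0$.* Since $z_x$ doubles from one round to the next, (10) sums over $k$ to at most $C$ for each arm. The total is at most $Cn_0$.
2. *Rank $i\ge2n_0$ with $\ell_i=\ln(ei/d)$.* By (6), the sum of (10) over these arms is at most $Cde^{-t^2/64}$. Summing over $k$ gives at most $Cd$.
3. *Rank $i\ge2n_0$ with $\ell_i=d$.* If such an arm is in $S_k$, then $\max_x|e_x|\ge ts\sqrt d/4$. By (5), this has probability at most $(5e^{-t^2/128})^d\le5e^{-t^2/128}$. Summing over $k$ gives at most $C$.

Apply Markov's inequality to the first two classes and add the probabilities for the third. The result is $\sum_k\Pr[D_k]\le j+4+C(n_0+d)/(2d)+C\le C2^j$. □

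## Appendix B. Proof of Lemma 11

The transformed rewards are $1$-subgaussian, with means in $[\frac38,\frac58]$ and gaps $\Delta(x)/4$. Proposition 3(a) and Lemma 6(c) give $\mathrm ET_2\le C(\Psi+\Lambda)$. So, except with probability $0.011$, the output is $x^*$ and the upper bound on $T_2$ holds.

For $x\in S\setminus\{x^*\}$, let $E_x$ be the event that $x^*$ is output after at most $n=\lfloor10^{-5}\Delta(x)^{-2}\rfloor$ pulls of $x$. Consider the independent-arm instance in which $2\Delta(x)$ is added to every reward of $x$ before the transformation. Its transformed means lie in $[0,1]$, and its best arm is $x$. Hence $E_x$ has probability at most $0.001$ there.

The event $E_x$ depends on only the first $n$ rewards of $x$. Because of the added Gaussian, the two laws of these $n$ transformed rewards have divergence at most $2n\Delta(x)^2\le2\cdot10^{-5}$. Pinsker's inequality gives $\Pr[E_x]\le0.005$.

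By Markov's inequality, $\sum_x\Delta(x)^{-2}\mathbf 1[E_x]\le H(S)/2$ with probability at least $0.99$. On this event, an output of $x^*$ forces $T_2\ge10^{-5}H(S)/2$. □

## Appendix C. Proof of Lemma 12

Stage I makes at most $4dm+T\le9T$ pulls, and Stage II makes at most $T$.

Call a successful probe an *overshoot* if $G>2(\mu_a-\mu_x)$. Its error then exceeds $G/2\ge v/2$. A probe with exponent $b$ therefore overshoots with conditional probability at most $e^{-b}$.

Round $r$ of step 5 makes at least $w_r$ pulls. So the executed rounds have $\sum_rw_r\le T$, which gives $\sum_re^{-b_r}\le e^{-b}$. Consequently,
$$\Pr[x\text{ has an overshoot in pass }b]\le2e^{-b}.\tag{11}$$

**Part (i).** Since $(a-x^*)^{\mathrm T}\theta<0$, we have $\Pr[x^*\notin S]\le e^{-h}$. If $x^*\in S$, acceptance requires a successful probe of $x^*$ in the last pass. Such a probe is an overshoot, so (11) bounds its probability by $2e^{-h}$.

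**Part (ii), Stage I.** For large $C_0$, Lemma 8 applies to both estimates with $n=d$. With probability at least $0.98$, each of them misjudges at most $2d$ arms. Assume this.

An arm that is not misjudged in step 1 has $\Delta(x)/2\le g_x\le3\Delta(x)/2$. The multiset of Lemma 9 with $t=128h$ has at most $T$ members and covers every such suboptimal arm. So the chosen $Z$ leaves at most $2d$ suboptimal arms uncovered.

If $x$ is covered and is misjudged in neither estimate, then in step 3
$$(a-x)^{\mathrm T}\hat\theta\ge\Delta(x)/2\ge g_x/3>g_x/4\ge\sqrt{2h}\,\|a-x\|_{V(Z)^{-1}}.$$
Such an arm is not in $S$. Hence $|S|\le6d$.

**Part (ii), Stage II.** Condition on such an $S$. Let $q_r$ and $f$ be given by Lemma 6(a) for its gaps. We bound the expected number of pulls *requested*, including a request that causes rejection. The stage rejects only if this number exceeds $T$.

Fix $x\in S$ and write $\Delta=\Delta(x)$. A probe at scale $v$ with exponent at least $b$ satisfies
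$$\Pr[G<\Delta/2]\le e^{-bz},\qquad z=\Delta^2/v^2.\tag{12}$$
Call a successful probe with $G<\Delta/2$ an *undershoot*. This requires $z>4$. Using $bz\ge b+z-1$, we get
$$\mathrm E\big[G^{-2}\,\mathbf 1[\text{undershoot}]\big]\le\Delta^{-2}ze^{-bz}\le\Delta^{-2}e^{-b}\,ze^{1-z}.$$
A pass contains at most one probe of $x$ in step 4, and probes at distinct dyadic scales in step 5. Summing over them, the value $g_x$ that pass $b$ produces satisfies
$$\mathrm E\big[g_x^{-2}\,\mathbf 1[\text{pass $b$ is completed and }g_x<\Delta/2]\big]\le Ce^{-b}\Delta^{-2}.\tag{13}$$

*Cost of step 4.* We exhibit a feasible multiset. Start with $Z_0$ and the multiset of Lemma 9 for $t=512b$. This serves every $x$ with $g_x\ge\Delta(x)/2$. For each other $x$, add $\lceil512b/g_x^2\rceil$ copies of both $a$ and $x$. By (13) for pass $b/2$, and since $d\le2\rho^*$, the expected request is at most
$$Cb\rho^*+Cbe^{-b/2}H(S).$$

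*Cost of step 5.* If $x$ had no overshoot in pass $b/2$, its scale in step 4 is at most $\Delta/2$. Thus (11) and (12) give
$$\Pr[x\in U_0]\le2e^{-b/2}+e^{-4b}\le3e^{-b/2}.$$
The final bound also holds trivially for $b=1$.

If $2^r\Delta\ge4$, then (12) shows that $x$ fails round $r-1$ with conditional probability at most $e^{-4^{r-1}\Delta^2}$. Therefore
$$\Pr[x\in U_r]\le Ce^{-b/2}\min\{1,(2^r\Delta)^{-3}\}.\tag{14}$$
Round $r$ requests at most $34w_rb_r$ pulls. Put $\beta=10^{-4}e^{-b}$. Since $w\ln^+(y/w)\le y$ for $w,y>0$,
$$w_r\ln^+(T/w_r)\le w_r\ln\frac1{\beta q_r}+\beta q_rT.$$
So step 5 requests at most $34\beta T+Cb\sum_rw_r\ln(e/q_r)$ pulls. By (14), its expected request is at most
$$34\beta T+Cbe^{-b/2}\sum_{x\in S}f(\Delta(x))\le34\beta T+Cbe^{-b/2}\Psi(S).$$

*Total.* The values of $b$ sum to at most $4h$, and $H(S)\le\Psi(S)\le C\Psi$ by Lemma 6(c). The expected total request is therefore at most $T/100+C(\rho^*h+\Psi)$. For large $C_0$, this is at most $T/20$. By Markov's inequality, Stage II rejects with probability at most $0.05$. □

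## Appendix D. Proof of Theorem 14

Let $h=\ln(10/\delta)$. Change Algorithm 1 in three ways: omit test (B), set $\ell_{i,k}=\ell_i+h+\ln k$, and call $\mathrm{MEDIAN}(S_k,s\sqrt h,e^{-h})$. Round $k$ still costs $O(d4^k)$.

Now call $i\ge4d$ unresolved if $\Delta_i<s\sqrt{\ell_i+h}$. The proof of Claim 19 is unchanged, and its condition on $\nu$ fails with probability at most $e^{-Kd\ell_{i,k}/2}$. A round with an unresolved rank thus stops with probability at most $e^{-2\ell_{i,k}}\le e^{-2-h}k^{-2}$. These probabilities sum to at most $e^{-h}$.

Let $k^\circ$ be the first $k$ with $4^k\ge C_1(W/d+\Delta_d^{-2}(h+\ln k))$. Then (9) holds. Except with probability $5e^{-h}$, the following hold in round $k^\circ$.

- The conclusion of Lemma 8, with $n=d$ and this $h$, holds for both estimates.
- $\nu\ge\mu^*-2s\sqrt h$.
- The second estimate of $x^*$ is at most $\mu^*+4s\sqrt h$.

An arm of rank at least $j=\lceil i/4\rceil$ that is not misjudged then has estimate at most $\nu+6s\sqrt h-\Delta_j/2<\nu-Ks\sqrt{\ell_{i,k}}$. So (A) holds and the loop stops.

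After a stop with no unresolved rank, Lemma 8 with $n=4d$ shows that the output contains $x^*$ except with probability $e^{-h}$. Run the algorithm of Proposition 3(c) on this list at confidence $e^{-h}$, with rewards shifted by $\frac12$. The total failure probability is at most $8e^{-h}<\delta$.

We have $k^\circ=O(\ln(e/\Delta_d)+h+W\Delta_d^2/d)$. By minimality of $k^\circ$, shortlisting therefore costs $O(W+d\Delta_d^{-2}(h+\mathrm{llog}(\Delta_d)))$. By the assignment in the proof of Lemma 6(c), the last step costs $O(\sum_{i=2}^d\Delta_i^{-2}(h+\mathrm{llog}(\Delta_i)))$. Both are within the stated bound. □

## Appendix E. Proof of Corollary 18

Theorem 15 gives the lower bound. For the upper bound, Lemma 6(b) shows that the values of $H$, $\Psi$ and $W$ on any instance in $\mathcal I$ are within constant factors of those of the given sequence. Let $q_r$ and $f$ be given by Lemma 6(a) for $(\Delta_2,\dots,\Delta_d)$. We replace the first two steps of ATTEMPT.

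Run $\mathrm{EST}(\lceil10^4W/d\rceil Z_0)$ and let $S$ be the $2d$ arms with the largest estimates. By Lemma 8, $x^*\in S$ with probability at least $0.99$.

Next, run the following version of exponential-gap elimination (Karnin et al., 2013) until one arm $a$ remains. In round $r=0,1,\dots$:

1. Choose a reference arm by $\mathrm{MEDIAN}(S,2^{-r},0.01)$.
2. Estimate each mean in $S$ to within $2^{-r}$, each with failure probability $q_r/100$.
3. Delete the arms whose estimate is more than $2\cdot2^{-r}$ below that of the reference.

The arm $x^*$ is ever deleted with probability at most $0.02$. While it is present, an arm with gap above $5\cdot2^{-r}$ survives round $r$ with probability at most $0.03<1/8$. Hence $x$ and $x^*$ are both present in round $r$ with probability at most $C\min\{1,(2^r\Delta(x))^{-3}\}$.

Round $r$ costs $O(4^r\ln(e/q_r))$ per arm. The expected number of pulls made while $x^*$ is present is thus $O(\sum_{x\in S\setminus\{x^*\}}f(\Delta(x)))$, which is $O(\Psi)$ by Lemma 6(b). So, with probability at least $0.95$, we obtain $a=x^*$ within $O(\Psi+W)$ pulls.

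Set $B=\lceil\Psi+W\rceil$ and continue with step 3 of ATTEMPT. The proof of Theorem 13 now gives $\mathrm E\tau=O(\rho^*\ln\delta^{-1}+\Psi+W)$ on $\mathcal I$, and $\rho^*=O(H)$ by Lemma 9. The probability of a wrong output is at most $\delta$ on every instance, since it depends only on Lemma 12(i). To ensure termination outside $\mathcal I$, alternate pulls with the algorithm of Theorem 13, running each at confidence $\delta/2$. □
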